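# Self-Fulfilling Forecasts: Endogenous End-to-End Learning and Minimal Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When demand responds to our decisions, one can train a point forecast whose cost matches the observed costs, and then optimize against it. We ask which decisions this end-to-end method reaches as data and model capacity grow. For newsvendor-type costs, a continuous forecast that stays in the range of demand has a fixed point. It predicts zero cost there, so the optimizer chooses that point. We determine where training puts it. For Lipschitz models and moderate noise, the learned policy concentrates on a minimal surface in feature–decision space. Area is weighted by $\rho\,C^{d+2}$, where $\rho$ is the density of the historical data, $C$ the expected cost, and $d$ the number of items. Without features, the method is consistent under uniform exploration, but better historical decisions can make it worse. With features and uniform exploration, it recovers a regular optimal policy only if that policy is constant. We also analyze the robust variant, which repairs the method in the absence of features even though every model in its uncertainty set has the same defect.

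## 1. Introduction

Point forecasts are attractive in operations because they turn a stochastic problem into a deterministic one. Cristian, Harsha, Perakis and Quanz (2025) propose a way to retain this advantage when the outcome $z$ depends on the decision $v$. They train a forecast $f(x,v)$ so that the predicted cost $c(v,f(x,v))$ matches the observed cost in mean square, and then minimize the predicted cost over $v$. They justify this by showing that, at each $(x,v)$, some point in the convex hull of the possible outcomes reproduces the expected cost exactly. An expressive network is then expected to learn these points.

Consider a single item. The order $v\in[-1,1]$ is measured from a nominal level, demand is $v/2$ plus a small noise, and the cost is $|z-v|$. If $C(v)$ is the expected cost, the two exact forecasts are $v+C(v)$ and $v-C(v)$. For low orders only the first lies in $[-1,1]$, and for high orders only the second does. A continuous forecast must therefore cross the diagonal $f(v)=v$. At the crossing it predicts that demand will equal the order, at no cost, and the optimizer places that order.

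More capacity makes the crossing steeper and drives the excess training loss to zero, but the crossing remains. The decision is thus determined by *where the model puts its unavoidable error*. In this paper we ask where that is, and answer the question for any number of items and features.

### 1.1. Contributions

1. We find the exact leading term of the excess task loss over $L$-Lipschitz forecasts, and show that the learned decisions concentrate on a minimizer of a weighted area (Theorem 1).
2. Without features, the method minimizes $\rho^{1/(d+2)}C$ in place of $C$. Inverse-propensity weighting removes this bias (Corollary 1). The same bias occurs at local minima when the forecast's range is unrestricted (Proposition 2).
3. With features there is a second bias, a surface tension that survives infinite data and capacity. No Lipschitz reweighting recovers a nonconstant affine optimal policy (Corollary 2). The cost ratio can be arbitrarily large under uniform exploration (Proposition 4).
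4. Without features, the robust method is consistent for a suitable radius. With features, at radii of the order of the approximation error, it ignores the data (Theorem 2). Local averaging is consistent in both cases (Proposition 3).

### 1.2. Related Work

The closest work is Cristian et al. (2025). Their Proposition 1 gives pointwise existence of exact forecasts, and their Theorem 1 bounds the generalization gap of the task loss. We show that a vanishing excess task loss does not lead to optimal decisions. Their loss is related to value-aware model learning (Farahmand et al. 2017). Under exogenous uncertainty, Homem-de-Mello et al. (2024) show for a class of two-stage programs that one scenario, possibly outside the support, reproduces the optimal decision. Under endogenous uncertainty, Sun and Yu (2026) prove consistency of a method that keeps many residual scenarios, and Catalán (2026) studies retraining that ignores the feedback. To our knowledge, the limiting decisions of the cost-matching method have not been studied.

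Applying Brouwer's theorem to forecasts goes back to Grunberg and Modigliani (1954). Their fixed points are correct forecasts, whereas ours are self-fulfilling only inside the model. Errors forced by topology are known for autoencoders (Batson et al. 2021). For Lipschitz generators, Tanielian et al. (2020) and Issenhuth et al. (2023) relate such errors to Gaussian isoperimetry.

Mathematically, Theorem 1 belongs to the family of sharp-interface limits of Modica and Mortola (1977), Jerrard and Soner (2002), Alberti et al. (2005), and Canevari and Orlandi (2021). The attraction toward low weight is analogous to vortex pinning (Lassoued and Mironescu 1999). Those results concern gradient penalties. Here there is a hard Lipschitz bound, which changes the scaling, and a range constraint, which creates an obstacle. We must also locate the exact fixed points, in addition to the loss. We borrow level-set currents and the dipole construction from this literature (see also Brezis et al. 1986). Collapsing a neighborhood of a skeleton is a device used by Almgren et al. (2024).

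## 2. Endogenous end-to-end learning with continuous forecasts

Features $x$ lie in $\mathcal X\subset\mathbb R^p$. Decisions $v$ and outcomes $z$ lie in $\mathcal V\subset\mathbb R^d$. Both sets are compact and convex with nonempty interior, and $p=0$ means that there are no features. Write $s=(x,v)\in S=\mathcal X\times\mathcal V$ and $n=p+d$. The cost is
$$c(v,z)=h(z-v),$$
where $h$ is convex, positively homogeneous, and positive away from $0$. An example is the shortage-and-excess cost $h(y)=\sum_i(\gamma_s y_i^++\gamma_e y_i^-)$, which Cristian et al. use for electricity scheduling. Set
$$B=\{h\le1\},\qquad C(s)=\mathbb E[c(v,z)\mid x,v].$$
Let $\mathcal F_L$ be the class of maps $S\to\mathcal V$ that are $L$-Lipschitz in the Euclidean norms.

**Assumption 1 (Data and capacity).** The triples $(x_i,v_i,z_i)$ are i.i.d., and $(x_i,v_i)$ has a continuous positive density $\rho$ on $S$. The function $C$ is Lipschitz and positive. With $N$ samples, $L=L_N\to\infty$ and $L_N=O(N^{1/((d+1)(n+2))})$.

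The task loss and the excess population loss are
$$\mathcal E_N(f)=\frac1N\sum_{i=1}^N\big(c(v_i,f(x_i,v_i))-c(v_i,z_i)\big)^2,\qquad R(f)=\int_S\big(c(v,f)-C\big)^2\rho\,ds .$$
Let $\hat f_N\in\mathcal F_L$ minimize $\mathcal E_N$ up to $o(L^{-d})$. The tolerance allows any sufficiently dense subclass of $\mathcal F_L$, such as a class of Lipschitz-constrained networks. The learned policy is any measurable selection
$$\hat v_N(x)\in\arg\min_{v\in\mathcal V}c(v,\hat f_N(x,v)).$$
The regret of a policy $a$ is $\mathbb E_x[C(x,a(x))-\min_vC(x,v)]$.

**Proposition 1.** *For every continuous $f:S\to\mathcal V$ and every $x$, the minimizers of $c(\cdot,f(x,\cdot))$ are exactly the fixed points of $f(x,\cdot)$. The predicted optimal cost is zero.*

### 2.1. The limiting decision problem

The exact forecasts at $s$ form the surface $v+C(s)\partial B$. A forecast can wind around all of this surface only where it fits in $\mathcal V$. We therefore define
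$$\Omega=\{s\in S: v+C(s)B\subset\mathcal V\},\qquad O=\{s\in S: v+C(s)B\subset\operatorname{int}\mathcal V\}.$$

**Assumption 2 (Moderate noise).** Each $C(x,\cdot)$ is convex. There is a continuous $a_0:\mathcal X\to\mathcal V$ such that $v+C(x,v)e\in\operatorname{int}\mathcal V$ whenever $h(e)=1$, $t\ge0$ and $v=a_0(x)-te\in\mathcal V$.

In words, the exact forecast pointing toward a reference policy is within range. Taking $t=0$ shows that the graph of $a_0$ lies in $O$.

For example, let $z=m(x)+\Gamma v+\xi$ with independent noise $\xi$, and suppose $h((I-\Gamma)y)\le h(y)$ for all $y$. Then $C(x,a_0-te)\le C(x,a_0)+t$. Hence $v+Ce$ lies on the segment $(v,a_0]$ or in $a_0+C(x,a_0)B$. Assumption 2 then holds as soon as *some* continuous policy has its graph in $O$.

A limit of policies can jump or fold, so we use the standard notion of a generalized surface.

**Definition 1 (Generalized policy).** A generalized policy is an integer rectifiable $p$-current $T$ in $\operatorname{int}\mathcal X\times\mathbb R^d$, of finite mass and without boundary there, that is supported in $\Omega$ and projects onto $\mathcal X$ with multiplicity one. The last condition means $T(\psi(x)\,dx)=\int\psi\,dx$ for all test functions $\psi$. With $\|T\|$ its area measure, its weighted area is
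$$\mathcal A(T)=\int w\,d\|T\|,\qquad w=\rho\,C^{d+2}.$$

For a Lipschitz policy $a$ with graph in $\Omega$, this is
$$\mathcal A(a)=\int_{\mathcal X}\rho(x,a(x))\,C(x,a(x))^{d+2}\sqrt{\det(I+Da^\top Da)}\;dx. \tag{1}$$
For $p=0$, a generalized policy is a finite integer combination of points of $\Omega$ with total weight one. Let $\mathcal A^*>0$ be the infimum of $\mathcal A$, and put
$$\kappa=\int_B(1-h(y))^2dy=\frac{2\operatorname{vol}(B)}{(d+1)(d+2)}.$$

**Theorem 1.** *Under Assumptions 1 and 2, the infimum $\mathcal A^*$ is attained, and the following hold almost surely.*

*(a) Both $L^d\min_{\mathcal F_L}R$ and $L^dR(\hat f_N)$ converge to $\kappa\mathcal A^*$.*

*(b) Every subsequence has a further subsequence and a minimizer $T$ of $\mathcal A$ for which*
$$\mu_N:=L^d\big(c(v,\hat f_N)-C\big)^2\rho\,ds\ \rightharpoonup\ \kappa\,w\,\|T\|.$$
*Along it, the image $\nu_N$ of Lebesgue measure under $x\mapsto(x,\hat v_N(x))$ converges weakly to a measure $\nu\le K\|T\|$, for a constant $K$.*

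*(c) If the graph of a Lipschitz policy $a$ is the only minimizer, then $\hat v_N\to a$ in $L^1$. If any subsequence of $\hat v_N$ converges in $L^1$ to a Lipschitz policy, then that policy's graph is a minimizer.*

The weight has a simple origin. Near a fixed point the cost error has size $C$, over a region of radius about $C/L$ in $d$ directions. This contributes about $\rho C^2(C/L)^d$ to the loss per unit area of the fixed-point set. Assumptions 1 and 2 remain in force below, and all proofs are in the appendix.

### 2.2. Consistency

**Corollary 1 (No features).** *Let $p=0$. Almost surely, every limit point of $\hat v_N$ minimizes $\rho\,C^{d+2}$ over $\Omega$. If an optimal decision $v^*$ lies in $\Omega$, then*
$$\limsup_N\frac{C(\hat v_N)}{C(v^*)}\le\Big(\frac{\rho(v^*)}{\min\rho}\Big)^{1/(d+2)}.$$
*If $\rho\propto C^{-k}$, the limit points are best decisions in $\Omega$ when $k<d+2$, and worst decisions in $\Omega$ when $k>d+2$.*

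Weighting the summands of $\mathcal E_N$ by a continuous positive function of $s$ multiplies $\rho$ by that function in all our proofs. The weight $1/\rho$ therefore restores consistency when $p=0$ and $v^*\in\Omega$. With features, it leaves the square root in (1) in place.

**Corollary 2 (Features).** *Let $p\ge1$. Suppose the optimal decision $v^*(x)$ is unique and Lipschitz in $x$, with graph in $O$. The following hold almost surely.*

*(a) Suppose $\rho$ does not depend on $v$, and $C(x,\cdot)$ is differentiable at $v^*(x)$. If $v^*$ is constant, the regret of $\hat v_N$ tends to zero. Otherwise its lower limit is positive.*

*(b) If $v^*$ is affine and nonconstant, the lower limit of the regret is positive for every Lipschitz $\rho$.*

**Remark 1 (Procurement costs).** Adding a continuous term $q(v)$ to the cost leaves the task loss unchanged. If $\max q-\min q<\min C$, Theorem 1 still holds with the same $w$, as its proof shows. The limiting problem then ignores $q$ entirely.

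**Unrestricted forecasts.** If forecasts may leave $\mathcal V$, then $f=v+Ce$ is exact for any fixed $e\in\partial B$. This amounts to learning the cost directly, and $f$ no longer describes demand. Self-fulfilling forecasts nevertheless persist as local minima, in the manner of Kohn and Sternberg (1989).

**Proposition 2.** *Let $p=0$, and let $a\in\operatorname{int}\mathcal V$ be a strict local minimizer of $w$. Almost surely, for large $N$, the task loss has a sup-norm local minimizer $f_N$ among all $L$-Lipschitz maps $\mathcal V\to\mathbb R^d$, such that the decisions induced by $f_N$ converge to $a$.*

## 3. Robust end-to-end learning

The robust method of Cristian et al., which is related to the pessimism of Xie et al. (2021), chooses $\hat v_N^{\rm rob}(x)$ to minimize
$$G_N(x,v)=\max_{f\in\mathcal U_N}c(v,f(x,v)),\qquad \mathcal U_N=\Big\{f\in\mathcal F_L:\mathcal E_N(f)\le\min_{\mathcal F_L}\mathcal E_N+\epsilon_N\Big\}.$$
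Such methods are usually justified by showing that $\mathcal U_N$ contains an accurate model. By Proposition 1, every model here makes an error of at least $\min C$ somewhere. However, different models can make this error in different places.

**Theorem 2.** *Let $\epsilon_N=tL^{-d}$ with $t>0$ fixed.*

*(a) If $p=0$ and $v^*\in\mathcal V$ is optimal, then almost surely*
$$\limsup_NC(\hat v_N^{\rm rob})\le C(v^*)+K\big(t/\rho(v^*)\big)^{1/(d+2)},$$
*where $K$ depends only on $h$ and $\mathcal V$. Consequently the regret tends to zero in probability if $t=t_N\to0$ slowly enough.*

*(b) If $p\ge1$, then almost surely, for large $N$, $G_N(x,v)=\max_{z\in\mathcal V}c(v,z)$ on all of $S$.*

Thus, without features, the limiting decision can be discontinuous at $t=0$. Part (b) extends to all larger radii. This includes the radius in Theorem 2 of Cristian et al., which contains the approximation error of the class.

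A repair that works for every $p$ is to smooth over actions, a familiar device in continuous-action bandits (Krishnamurthy et al. 2020).

**Proposition 3.** *Let $\tilde v_N(x)$ minimize over $v$ the average of $c(v',\hat f_N(x,v'))$ on $\{v'\in\mathcal V:|v'-v|\le r\}$, with $r=L^{-d/(d+2)}$. Almost surely its regret is $O(L^{-d/(d+2)})$.*

## 4. Application to inventory

Let $d=1$ and $h=|\cdot|$, and let $\xi$ be uniform on $[-\sigma,\sigma]$ with $0<\sigma\le1/3$.

**A well-informed history.** In the example of the introduction, $\mathcal V=[-1,1]$ and $z=v/2+\xi$. The optimal order is $0$, with cost $\sigma/2$, and $\Omega=[-2/3,2/3]$. Under uniform exploration, $\hat v_N\to0$. Suppose instead that the previous manager favored good orders, with $\rho\propto C^{-4}$. By Corollary 1, $|\hat v_N|\to2/3$ and the cost tends to $1/3$, however small $\sigma$ is.

**The units of a feature.** Because (1) involves area, the limit depends on the units in which features are recorded.

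**Proposition 4.** *Let $\mathcal X=[0,\lambda]$, $\mathcal V=[-3,4]$, $z=x/\lambda+\xi$, and let $\rho$ be uniform. The optimal expected cost is $\sigma/2$. For sufficiently small $\lambda$, almost surely*
$$\liminf_N\mathbb E_x\,C(x,\hat v_N(x))\ge\frac14-\frac{256\lambda}{\sigma^3}.$$

## 5. Conclusion

For newsvendor-type costs, the cost-matching method selects the fixed points of its forecast, and training places them on a weighted minimal surface. This identifies two biases, one from the historical decisions and one from the geometry of the features.

Proposition 1 holds for every continuous architecture with outputs in $\mathcal V$. The exact limit is proved for Euclidean Lipschitz classes, slowly growing capacity and moderate noise. It does not apply to objectives linear in demand, such as pricing revenue, for which the conditional mean is exact. We leave open the high-noise regime, and the robust method with features at radii $o(L^{-d})$.

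## Appendix: Proofs

The letter $K$ denotes constants independent of $N$ and $L$. To a forecast $f$ we associate $u=(f-v)/C$, so that
$$R(f)=\int_S\rho\,C^2(1-h(u))^2ds .$$
We use the following facts from Federer (1969). A *cycle* is an integer rectifiable current without boundary in the open set under consideration.

- **(G1) Slicing and coarea** (3.2.22, 4.3.2, 4.3.8). For Lipschitz $u:\operatorname{int}S\to\mathbb R^d$, almost every level set $u^{-1}(y)$ carries a $p$-cycle $T_y$. With a suitable orientation and $Ju=\sqrt{\det(Du\,Du^\top)}$,
$$\int\phi(y)T_y(\zeta)\,dy=(-1)^d\!\int\zeta\wedge u^*(\phi\,dy),\qquad \int\phi(y)\!\int\psi\,d\|T_y\|\,dy=\int\psi\,\phi(u)\,Ju\,ds.$$
- **(G2) Closure** (4.2.16). A weak limit of cycles of bounded mass is a cycle. Mass with a continuous nonnegative weight is lower semicontinuous.
- **(G3) Constancy** (4.1.7). A $p$-cycle in a connected open subset of $\mathbb R^p$ is an integer multiple of that set.
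- **(G4) Approximation** (4.2.20 with 4.2.9). A compactly supported cycle in $\mathbb R^n$ is a weak limit of integral polyhedral cycles whose masses converge to its mass and whose supports lie in shrinking neighborhoods of its support.

**Proof of Proposition 1.** By Brouwer's theorem $f(x,\cdot)$ has a fixed point. The predicted cost is nonnegative and vanishes exactly at fixed points. ∎

### A. Sampling error

**Lemma 1.** *Almost surely, $\mathcal E_N(f)=R(f)+\mathbb E\operatorname{Var}(c(v,z)\mid s)+o(L^{-d})$, uniformly over $L$-Lipschitz $f$ with values in a fixed bounded set.*

*Proof.* The first two terms on the right are the mean of $\mathcal E_N(f)$. Fix $\eta>0$ and put $\gamma=\eta L^{-d}$. The class has a sup-norm $\gamma$-net of log-cardinality at most $K(L/\gamma)^n\log(1/\gamma)$. The loss is bounded and Lipschitz in the value of $f$. By Hoeffding's inequality, the uniform deviation exceeds $K\gamma$ with probability at most
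$$2\exp\big(K_\eta L^{n(d+1)}\log L-N\eta^2L^{-2d}/K\big).$$
This is summable under Assumption 1. Apply the Borel–Cantelli lemma and let $\eta\to0$. ∎

### B. The lower bound

**Lemma 2.** *Let $L_k\to\infty$, and let $f_k:S\to\mathbb R^d$ be uniformly bounded and $L_k$-Lipschitz, with $\sup_kL_k^dR(f_k)<\infty$. Put $\mu_k^-=L_k^d\rho C^2(1-h(u_k))_+^2ds$. Along a subsequence there is a $p$-cycle $T$ in $\operatorname{int}S$ with the following properties.*

*(i) For all $\phi\in C_c^\infty(\operatorname{int}B)$ with $\int\phi=1$ and all test forms $\zeta$, we have $(-1)^d\int\zeta\wedge u_k^*(\phi\,dy)\to T(\zeta)$.*

*(ii) For all continuous $\psi\ge0$ on $S$, we have $\liminf\int\psi\,d\mu_k^-\ge\kappa\int\psi w\,d\|T\|$.*

*(iii) If every $f_k$ takes values in $\mathcal V$, then $T$ is a generalized policy.*

*Proof.* In operator norm, $|Du_k|\le(L_k+K)/C$. Hence $Ju_k\le(L_k+K)^d/C^d$, and (G1) gives
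$$(1+K/L_k)^d\int\psi\,d\mu_k^-\ge\int_B(1-h(y))^2\int\psi w\,d\|T_{k,y}\|\,dy. \tag{2}$$
For each $\theta<1$, the bound on $R(f_k)$ also gives
$$\operatorname{vol}\{h(u_k)\le\theta\}\le K_\theta L_k^{-d}. \tag{3}$$

*The level sets have a common limit.* Fix a test form $\zeta$ and set $\Phi_k(y)=T_{k,y}(\zeta)$. By (2), $\Phi_k$ is bounded in $L^1(\theta B)$. For a smooth $(d-1)$-form $\alpha$ compactly supported in $\operatorname{int}\theta B$, integration by parts and (3) give
$$\Big|\int\Phi_k\,d\alpha\Big|=\Big|\int d\zeta\wedge u_k^*\alpha\Big|\le K_{\theta,\zeta}\|\alpha\|_\infty L_k^{d-1}L_k^{-d}.$$
Thus the total variation of $\Phi_k$ on $\operatorname{int}\theta B$ tends to zero. By Poincaré's inequality, a subsequence converges to a constant in $L^1(\theta B)$ and almost everywhere. Diagonalize over $\theta\uparrow1$ and over a countable sup-norm dense family of test forms.

By (2) and Fatou's lemma, for almost every $y\in B$ the cycles $T_{k,y}$ have a subsequence of bounded mass. Every such subsequence converges weakly to one current $T$, independent of $y$, which is a cycle by (G2). Statement (i) holds for the dense family. It extends to all $\zeta$ because $u_k^*(\phi\,dy)$ is bounded in $L^1$ by (3).

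For $\psi>0$, (G2) gives $\liminf_k\int\psi w\,d\|T_{k,y}\|\ge\int\psi w\,d\|T\|$ for almost every $y$. Fatou's lemma in (2) proves (ii). For $\psi\ge0$, apply this to $\psi+\eta$ and let $\eta\to0$.

*Support.* Now suppose $f_k(S)\subset\mathcal V$, and let $s_0=(x_0,v_0)\notin\Omega$. There is $y_0\in\operatorname{int}B$ with $v_0+C(s_0)y_0\notin\mathcal V$. On a fixed neighborhood of $s_0$, every $u_k$ therefore avoids a fixed ball around $y_0$. Taking $\phi$ supported in that ball in (i) shows that $T$ vanishes near $s_0$. So $T$ is supported in $\Omega$, which is a compact subset of $\mathcal X\times\operatorname{int}\mathcal V$.

*Multiplicity.* Fix $b\in\operatorname{int}\mathcal V$ and put $u_k^t=((1-t)f_k+tb-v)/C$. Choose $\eta>0$ so small that $h(u_k-u_k^t)\le1/4$ for $0\le t\le\eta$. The values of $(1-\eta)f_k+\eta b$ lie in a fixed compact subset of $\operatorname{int}\mathcal V$. Choose $\phi$ supported in a sufficiently small ball around $0$, inside $B/4$. Then $u_k^\eta$ takes values in this ball only when $v$ lies in a fixed compact set $\mathcal V'\subset\operatorname{int}\mathcal V$.

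On $\partial\mathcal V$, the field $u_k^\eta(x,\cdot)$ is homotopic to $b-v$ without zeros, so it has degree $(-1)^d$. Hence, for every $x$,
$$(-1)^d\int_{\mathcal V}\phi(u_k^\eta)\det D_vu_k^\eta\,dv=1. \tag{4}$$
The homotopy formula, valid for Lipschitz maps by mollification, gives
$$(u_k^\eta)^*(\phi\,dy)-u_k^*(\phi\,dy)=d\gamma_k,\qquad|\gamma_k|\le KL_k^{d-1}\mathbf 1_{\{h(u_k)\le1/2\}}.$$
By (3), $\gamma_k\to0$ in $L^1$. So (i) holds for this $\phi$ with $u_k^\eta$ in place of $u_k$. Take $\zeta=\psi(x)\chi(v)\,dx$, where the cutoff $\chi$ equals one on $\mathcal V'$ and near the projection of $\Omega$. Then (4) gives $T(\psi\,dx)=\int\psi\,dx$. ∎

### C. The upper bound

Call $g$ a *guide field* if it is a smooth $\mathbb R^d$-valued map on a neighborhood of $S$, has $0$ as a regular value, and satisfies
$$g\ne0\quad\text{and}\quad v+Cg/h(g)\in\mathcal V\qquad\text{on }S\setminus O. \tag{5}$$
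Write $\Sigma_g=S\cap g^{-1}(0)$.

**Lemma 3.** *For every generalized policy $T$ and every $\eta>0$, there is a guide field with $\int_{\Sigma_g}w\,d\mathcal H^p\le\mathcal A(T)+\eta$. If $p=0$, then for every $a\in O$ there is a guide field with $\Sigma_g=\{a\}$.*

*Proof.* By convexity of $C(x,\cdot)$, the map $\Psi_t(x,v)=(x,v+t(a_0(x)-v))$ sends $\Omega$ into $O$ for $0<t\le1$.

If $p=0$, then $O$ is open, convex and dense in $\Omega$. Take $g=a_0-\varphi(v)$, where $\varphi$ is a diffeomorphism that equals the identity outside a compact subset of $O$ and sends $a$ to $a_0$. Assumption 2 gives (5). Since $\mathcal A(T)\ge\min_\Omega w=\inf_Ow$, both claims follow.

Let $p\ge1$. Extend $C$, $\rho$ and $a_0$ to all $x\in\mathbb R^p$ through the nearest-point projection onto $\mathcal X$. This extends $O$ to an open subset of $\mathbb R^n$. By compactness, Assumption 2 survives small uniform perturbations of $a_0$, so we take $a_0$ piecewise affine.

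*Step 1: a polyhedral policy.* Push $T$ forward by $\Psi_t$ with $t$ small, and then dilate slightly in $x$ about an interior point of $\mathcal X$. The result $T'$ is a cycle over the interior of a larger dilate of $\mathcal X$. It is supported in a compact subset of $O$, and $\mathcal A(T')<\mathcal A(T)+\eta/2$.

By slicing, its restriction over some intermediate dilate $\mathcal X'$ has boundary of finite mass. Sweep this restriction along a long vector in the $v$ directions and take the boundary of the swept current. This gives a compactly supported cycle in $\mathbb R^n$ that agrees with $T'$ near $\operatorname{int}\mathcal X'\times\mathcal V$.

Choose a convex polytope $\mathcal X_1\subset\operatorname{int}\mathcal X'$ containing $\mathcal X$ in its interior. Apply (G4) and restrict to $\mathcal X_1\times\mathcal V$. We obtain an integral polyhedral chain $P$ in $O$, with boundary over $\partial\mathcal X_1$, such that $\mathcal A(P)<\mathcal A(T)+\eta/2$. By (G3) and weak convergence, $P$ projects onto $\mathcal X_1$ with multiplicity one.

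Let $P_0$ be the graph of $a_0$ over $\mathcal X_1$, and let $W=\operatorname{int}\mathcal X_1\times\mathbb R^d$. The homotopy $\Psi_t$ moves $P$ to $P_0$ inside $O$. After a fine subdivision, the prism construction gives a polyhedral $(p+1)$-chain $H=\sum_\tau m_\tau\tau$ in $O$ with
$$P=P_0+\partial H\quad\text{in }W.$$
Triangulate the union of the supports of $P$, $P_0$ and $H$ compatibly. Let $Q$ and $Y$ be the $p$-skeleton and the $(p-1)$-skeleton. For each $p$-simplex $F$ meeting $W$, let $\theta_F$ be its multiplicity in $P$.

*Step 2: prescribing degrees.* Put $e_0=(a_0-v)/|a_0-v|$. We construct a continuous $e:W\setminus Q\to\mathbb S^{d-1}$ that equals $e_0$ outside a compact subset of $O$, and whose degree on a small sphere linking $F$ has absolute value at most $|\theta_F|$.

If $d=1$, then $P$ is the signed jump of the integer-valued function $j=\mathbf 1_{\{v<a_0\}}\pm\sum m_\tau\mathbf 1_\tau$. Set $e=1$ where $j\ge1$ and $e=-1$ elsewhere.

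If $d\ge2$, consider for each $\tau$ meeting $W$ the set
$$U_\tau=\{s'+y: s'\in\operatorname{relint}\tau,\ y\perp\tau,\ |y|\le\beta\operatorname{dist}(s',\partial\tau)\}.$$
For small $\beta$ these sets are disjoint, lie in $W\setminus Q$, and have closures in $O$. Each is contractible. So on $U_\tau$ we can write $e_0=M(s)\mathbf e$, with $M(s)\in SO(d)$ continuous and $\mathbf e$ a fixed unit vector. Replace $e_0$ there by
$$M(s)\,b_\tau\big(y/(\beta\operatorname{dist}(s',\partial\tau))\big),$$
where $b_\tau$ maps the unit $(d-1)$-disc to $\mathbb S^{d-1}$, sends its boundary to $\mathbf e$, and has degree $m_\tau$.

A small sphere linking $F$ meets $U_\tau$ exactly when $F$ is a face of $\tau$. It then does so in a cap that is mapped homeomorphically onto the disc. With compatible orientations, its degree changes by $m_\tau$ times the incidence sign. The resulting degree is, up to a fixed sign, the multiplicity of $F$ in $P_0+\partial H$, which is $\theta_F$.

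*Step 3: regular zeros.* Let $Y_\delta$ be the open $\delta$-neighborhood of $Y$. Over the points of each $F$ at distance at least $\delta/2$ from $\partial F$, take a normal tube. Choose its radius so much smaller than $\delta$ that the tubes are disjoint and meet no other $p$-simplex.

On the inner half of each tube, use a smooth function of the normal coordinate alone, with at most $|\theta_F|$ zeros, all nondegenerate, and with the same boundary degree as $e$. By Hopf's degree theorem, it can be joined to $e$ across the outer half without zeros. For $d=1$, simply match the signs on the two sides. This defines a continuous map on $W\setminus Y_\delta$.

Extend the map continuously into $Y_\delta$, mollify it, and subtract a small regular value. We obtain a smooth map $g_1$ on a fixed neighborhood of $S$, with $0$ as a regular value. Outside $Y_{2\delta}$, its zero set lies in at most $|\theta_F|$ translates of each $F$, by vectors shorter than $\delta$. Inside $Y_{2\delta}$ the zero set has finite area, which we remove next.

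*Step 4: collapsing the remainder.* Cover $Y$ by affine $(p-1)$-planes $\Lambda_1,\dots,\Lambda_J$, with orthogonal projections $\pi_i$. Let $\chi$ be smooth and nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$. Define
$$\varphi_i(s)=\pi_is+\chi\big(|s-\pi_is|/(4^i\delta)\big)(s-\pi_is),\qquad\varphi=\varphi_J\circ\dots\circ\varphi_1.$$
The map $\varphi$ has a Lipschitz bound independent of $\delta$. It moves points by $O(\delta)$, and is the identity outside an $O(\delta)$-neighborhood of $\bigcup_i\Lambda_i$.

A point within $2\delta$ of $\Lambda_i$ is, after the first $i-1$ maps, within $2\delta+2\sum_{1\le l<i}4^l\delta<4^i\delta$ of $\Lambda_i$. Hence $D\varphi$ has rank at most $p-1$ on $Y_{2\delta}$.

Replacing $\chi$ by $t+(1-t)\chi$ gives diffeomorphisms $\varphi^t$ that converge to $\varphi$ in $C^1$ as $t\downarrow0$. Put $g=g_1\circ(\varphi^t)^{-1}$. The zeros coming from $Y_{2\delta}$ have area tending to zero with $t$. The flat pieces have area $O(\delta)$ where $\varphi^t$ is not the identity. Choosing $\delta$ and then $t$ small gives $\int_{\Sigma_g}w\,d\mathcal H^p\le\mathcal A(P)+\eta/2$.

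On the compact set $S\setminus O$, the field $g$ is as close to $e_0$ as we wish. The inclusion in Assumption 2 is strict, so (5) holds. ∎

**Lemma 4.** *For every guide field $g$ and every $\varepsilon>0$, there are $f_L\in\mathcal F_L$, for all large $L$, with*
$$\limsup_LL^dR(f_L)\le\kappa\int_{\Sigma_g}w\,d\mathcal H^p+\varepsilon .$$
*They satisfy $c(v,f_L)\le C$, with equality outside an $O(1/L)$-neighborhood of $\Sigma_g$. Without (5), the same holds for $L$-Lipschitz maps into $\mathbb R^d$.*

*Proof.* Multiply $g$ by a smooth positive definite matrix equal to $(Dg\,Dg^\top)^{-1/2}$ near $\Sigma_g$. When (5) holds, take this matrix to be the identity on $S\setminus O$. Now $Dg$ has orthonormal rows on $\Sigma_g$.

Fix a small $\eta>0$. Let $m(r)=1$ for $r\le1$ and $m(r)=\max\{1-\eta\log r,1/r\}$ for $r\ge1$. The second entry is the larger only when $r\ge1/\eta$, so $|rm'(r)|\le\eta$. With $\Pi$ the Euclidean projection onto $B$, put $\Theta(y)=\Pi(m(h(y))y)$. This map has the following properties:

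- it is the identity on $B$ and sends the complement of $B$ into $\partial B$;
- it equals $y/h(y)$ for large $y$;
- it is $(1+K\eta)$-Lipschitz, and $|y|\,|D\Theta(y)|\le K_\eta$.

Define
$$f=v+C\,\Theta(\ell g/C).$$
On a fixed neighborhood of $\Sigma_g$ where $|Dg|\le1+\eta$, the local Lipschitz constant of $f$ is at most $(1+K\eta)\ell+K_\eta$. Elsewhere $f=v+Cg/h(g)$ for large $\ell$, which does not depend on $\ell$. Since $S$ is convex, $f$ is $L$-Lipschitz for $\ell=(1-K'\eta)L$, a suitable $K'$, and large $L$. Its values lie in $\mathcal V$: on $O$ because $f\in v+CB$, and off $O$ by (5).

The cost error vanishes where $h(\ell g/C)\ge1$. The coarea formula with $y=\ell g$ gives
$$\ell^dR(f)=\int_{\mathbb R^d}\int_{S\cap g^{-1}(y/\ell)}\frac{\rho\,C^2(1-h(y)/C)_+^2}{Jg}\,d\mathcal H^p\,dy .$$
Only bounded $y$ contribute. The level sets converge smoothly to the zero set, and $Jg=1$ on $\Sigma_g$. The upper limit is therefore at most $\kappa\int_{\Sigma_g}\rho\,C^{d+2}d\mathcal H^p$. Take $\eta$ small. ∎

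### D. Proofs of the main results

**Proof of Theorem 1.** Lemmas 3 and 4 give $\limsup L^d\min_{\mathcal F_L}R\le\kappa\mathcal A^*$. Applied to any subsequence of minimizers, Lemma 2 yields a generalized policy $T$ with $\kappa\mathcal A(T)\le\liminf L^d\min R$ along a further subsequence. Thus $T$ is a minimizer and $L^d\min R\to\kappa\mathcal A^*$. Lemma 1 gives $R(\hat f_N)=\min R+o(L^{-d})$, proving (a).

For (b), apply Lemma 2 to $\hat f_N$, and pass to a subsequence with $\mu_N\rightharpoonup\mu$ and $\nu_N\rightharpoonup\nu$ on $S$. Then $\mu\ge\kappa w\|T\|$, while $\mu(S)=\kappa\mathcal A^*$. Hence $T$ is a minimizer and $\mu=\kappa w\|T\|$.

At each point $(x,\hat v_N(x))$ we have $h(u)\le\theta$ for a fixed $\theta<1$. Indeed, $\theta=0$ by Proposition 1, and in Remark 1 comparison with a fixed point gives $\theta=(\max q-\min q)/\min C$. Since $u$ is $KL$-Lipschitz, $h(u(x,v))\le(1+\theta)/2$ for all $v\in\mathcal V$ within $1/(KL)$ of $\hat v_N(x)$. By convexity of $\mathcal V$, these $v$ have volume at least $L^{-d}/K$. Integrating over $x$ gives, for continuous $\psi\ge0$,
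$$\int\psi\,d\nu_N\le K\int\psi\,d\mu_N+o(1). \tag{6}$$
So $\nu\le K\|T\|$.

For the first part of (c), apply (b) to the function $|v-a(x)|$. For the second, suppose a subsequence converges to a Lipschitz $a$. Then $\nu$ is the image of Lebesgue measure under $x\mapsto(x,a(x))$. Since $\nu\le K\|T\|$, the graph of $a$ lies in $\Omega$, and $\mathcal H^p$-almost all of it lies in the rectifiable set carrying $T$. Multiplicities are at least one, so $\mathcal A(a)\le\mathcal A(T)=\mathcal A^*$. ∎

**Proof of Corollary 1.** For $T=\sum\theta_i\delta_{a_i}$ with $\sum\theta_i=1$, we have $\mathcal A(T)=\sum|\theta_i|w(a_i)$. The minimizers are therefore single points minimizing $w$ on $\Omega$. Theorem 1(b) gives the first claim. The other two follow from $w(a)\le w(v^*)$ and from $w\propto C^{d+2-k}$. ∎

**Proof of Corollary 2.** Suppose the regret tends to zero along a subsequence. By uniqueness and compactness, $\hat v_N\to v^*$ in $L^1$ along it, so $v^*$ minimizes $\mathcal A$ by Theorem 1(c). Since its graph lies in $O$, all small Lipschitz perturbations are admissible.

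(a) Here $\nabla_vw(x,v^*(x))=0$. With $E=(Dv^*)^\top Dv^*$, formula (1) gives
$$\frac{d}{dt}\mathcal A((1-t)v^*)\Big|_{t=0}=-\int_{\mathcal X}w\sqrt{\det(I+E)}\,\operatorname{tr}\big(E(I+E)^{-1}\big)dx.$$
This is negative unless $v^*$ is constant, so minimality forces $v^*$ to be constant.

Conversely, if $v^*$ is constant, every generalized policy satisfies
$$\mathcal A(T)\ge\int w(x,v^*)\,d\|T\|\ge\int_{\mathcal X}w(x,v^*)\,dx=\mathcal A(v^*).$$
Equality forces $T$ to be supported in $\{v=v^*\}$. By Theorem 1(b), the regret tends to zero.

(b) Let $M=Dv^*$ and $M'=M(I+M^\top M)^{-1}$. Since $w$ is Lipschitz, comparison with $v^*\pm t\phi$ gives
$$\Big|\int_{\mathcal X}w(x,v^*(x))\langle M',D\phi\rangle\,dx\Big|\le K\int_{\mathcal X}|\phi|\,dx$$
for every Lipschitz $\phi:\mathcal X\to\mathbb R^d$. Take $\phi=(1-\operatorname{dist}(x,\partial\mathcal X)/\delta)_+\,b(x)$ with $b$ smooth, and let $\delta\to0$. We get $\int_{\partial\mathcal X}w\,b\cdot M'\mathbf n\,d\mathcal H^{p-1}=0$, where $\mathbf n$ is the outer normal. Hence $M'\mathbf n=0$ almost everywhere. These normals span $\mathbb R^p$, so $M=0$, a contradiction. ∎

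**Proof of Theorem 2.** (a) Choose distinct $a_1,a_2\in O$ with $\kappa w(a_i)<\kappa\mathcal A^*+t/2$. Lemmas 3 and 4 give two sequences of forecasts, exact outside shrinking neighborhoods of $a_1$ and $a_2$ respectively. By Lemma 1 and Theorem 1(a), both eventually lie in $\mathcal U_N$. At each $v$ at least one is exact, so $G_N\ge C$ everywhere.

Now take any $f_N\in\mathcal U_N$, so that $\limsup L^dR(f_N)\le\kappa\mathcal A^*+t$. By Lemma 2, underprediction alone accounts for at least $\kappa\mathcal A^*$. Therefore
$$\limsup_NL^d\int\big(c(v,f_N)-C\big)_+^2\rho\,dv\le t. \tag{7}$$
For large $L$, the function $c(v,f_N)-C$ is $2\operatorname{Lip}(h)L$-Lipschitz. If it equals $b>0$ at $v^*$, it is at least $b/2$ within distance $b/(4\operatorname{Lip}(h)L)$. Thus (7) gives $\rho(v^*)b^{d+2}\le Kt+o(1)$. Choose $f_N$ attaining $G_N(v^*)$, and conclude from
$$C(\hat v_N^{\rm rob})\le G_N(\hat v_N^{\rm rob})\le G_N(v^*).$$
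A diagonal argument gives the statement for $t_N\to0$.

(b) Choose $\eta>0$ with $(1-\eta)^{-d}\kappa\mathcal A^*<\kappa\mathcal A^*+t$, and let $f$ minimize $R$ over $\mathcal F_{(1-\eta)L}$. Given $s_0\in S$ and $z\in\mathcal V$, set
$$\chi(s)=\big(1-\eta L|s-s_0|/\operatorname{diam}\mathcal V\big)_+,\qquad\tilde f=(1-\chi)f+\chi z.$$
Then $\tilde f\in\mathcal F_L$, $\tilde f(s_0)=z$, and $R(\tilde f)\le R(f)+K_\eta L^{-n}$. Since $n>d$, Lemma 1 and Theorem 1(a) give $\tilde f\in\mathcal U_N$ for large $N$, uniformly in $s_0$ and $z$. ∎

**Proof of Proposition 2.** Take a smooth cutoff $\chi\ge0$ with $\chi(a)=1$, supported in a ball in $\operatorname{int}\mathcal V$ on which $a$ is the unique minimizer of $w$. Take $\phi$ as in Lemma 2(i), supported where $h\le\min C/(2\max C)$. Define
$$I(f)=(-1)^d\int\chi\,\phi(u)\det Du\,dv.$$
By weak continuity of Jacobians, $I$ is sup-norm continuous on $L$-Lipschitz maps. Let $f_N$ minimize $\mathcal E_N$ on the compact set of such maps with $I(f)\ge1/2$ and $h(u)\le2$.

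The forecasts of Lemma 4 for $g=a-v$ have $I\to1$, by a change of variables. With Lemma 1, this gives $\limsup L^dR(f_N)\le\kappa w(a)$. Any limit $T=\sum\theta_i\delta_{a_i}$ from Lemma 2 therefore satisfies
$$\sum|\theta_i|w(a_i)\le w(a),\qquad\sum\theta_i\chi(a_i)\ge1/2.$$
These force $T=\delta_a$, so $I(f_N)\to1$. Moreover, (7) holds with $t=0$, and the Lipschitz argument following it gives $\max h(u)\le1+o(1)$. Both extra constraints are eventually slack, so $f_N$ is a local minimizer.

The rescaled error measures converge to $\kappa w(a)\delta_a$. Since $I(f_N)\ne0$, some point has predicted cost at most $\min C/2$. Every induced decision thus has $h(u)\le1/2$, and (6) shows that the decisions converge to $a$. ∎

**Proof of Proposition 3.** The averaging set has volume at least $r^d/K$. By the Cauchy–Schwarz inequality, the averaged prediction differs from $C(x,v)$, uniformly in $v$, by at most
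$$Kr+Kr^{-d/2}\Big(\int_{\mathcal V}\big(c(v',\hat f_N(x,v'))-C(x,v')\big)^2dv'\Big)^{1/2}.$$
The regret is therefore at most $Kr+K(R(\hat f_N)/r^d)^{1/2}$. Apply Theorem 1(a). ∎

**Proof of Proposition 4.** Assumption 2 holds with $a_0=x/\lambda$. Rescale the weight to $w=C^3$. The strip $\mathcal X\times[0,1]$ lies in $\Omega$, and $\sigma/2\le C\le2$ on it. Clamping $v$ to $[0,1]$ is 1-Lipschitz and strictly decreases $C$ outside the strip. So any minimizer $T$ is supported in the strip. Comparison with a constant policy bounds its mass by $\bar m=64\lambda/\sigma^3$.

The slices of $T$ at levels $v=t$ have integer mass, with integral over $t$ at most $\bar m$. They thus vanish outside a set of levels of measure at most $\bar m$. Cutting at levels where they vanish splits $T$ into cycles $T_j$, supported in strips $\mathcal X\times I_j$ with $I_j\subset[0,1]$ and $|I_j|\le4\bar m$. By (G3), each $T_j$ projects with an integer multiplicity $k_j$, and some $k_j\ne0$. For this $j$,
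$$\mathcal A(T_j)\ge|k_j|\int_{\mathcal X}\min_{v\in I_j}w(x,v)\,dx.$$
For small $\lambda$, $w(x,\cdot)$ varies by a factor less than two on $I_j$. If $|k_j|\ge2$, a constant policy would then beat $T$. So $|k_j|=1$, one of $\pm T_j$ is a generalized policy, and minimality makes the other pieces vanish.

By Theorem 1(b), the limiting decisions lie in $I_j$. Finally, $C(x,v)\ge|v-x/\lambda|$, and $\mathbb E|a-x/\lambda|\ge1/4$ for every constant $a$. The limiting cost is thus at least $1/4-4\bar m$. ∎

## References

Alberti G, Baldo S, Orlandi G (2005) Variational convergence for functionals of Ginzburg–Landau type. *Indiana Univ. Math. J.* 54.

Almgren F, Browder W, Caldini G, De Lellis C (2024) Optimal smooth approximation of integral cycles. Preprint.

Batson J, Haaf CG, Kahn Y, Roberts DA (2021) Topological obstructions to autoencoding. arXiv:2102.08380.

Brezis H, Coron JM, Lieb EH (1986) Harmonic maps with defects. *Comm. Math. Phys.* 107.

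Canevari G, Orlandi G (2021) Topological singular set of vector-valued maps, II: Γ-convergence for Ginzburg–Landau type functionals. arXiv:2003.01354.

Catalán AH (2026) Pricing the feedback: When decision-focused learning retrains on its own decisions. arXiv:2612.34733.

Cristian R, Harsha P, Perakis G, Quanz B (2025) Aligning learning and endogenous decision-making. arXiv:2507.00851.

Farahmand A, Barreto A, Nikovski D (2017) Value-aware loss function for model-based reinforcement learning. *AISTATS*.

Federer H (1969) *Geometric Measure Theory* (Springer).

Grunberg E, Modigliani F (1954) The predictability of social events. *J. Political Economy* 62.

Homem-de-Mello T, Valencia J, Lagos F, Lagos G (2024) Forecasting outside the box: Application-driven optimal pointwise forecasts for stochastic optimization. Preprint.

Issenhuth T, Tanielian U, Mary J, Picard D (2023) Unveiling the latent space geometry of push-forward generative models. arXiv:2207.10541.

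Jerrard RL, Soner HM (2002) The Jacobian and the Ginzburg–Landau energy. *Calc. Var. Partial Differential Equations* 14.

Kohn RV, Sternberg P (1989) Local minimisers and singular perturbations. *Proc. Roy. Soc. Edinburgh Sect. A* 111.

Krishnamurthy A, Langford J, Slivkins A, Zhang C (2020) Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *J. Machine Learning Res.* 21.

Lassoued L, Mironescu P (1999) Ginzburg–Landau type energy with discontinuous constraint. *J. Anal. Math.* 77.

Modica L, Mortola S (1977) Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital. B* 14.

Sun H, Yu X (2026) Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

Tanielian U, Issenhuth T, Dohmatob E, Mary J (2020) Learning disconnected manifolds: A no GANs land. arXiv:2006.04596.

Xie T, Cheng CA, Jiang N, Mineiro P, Agarwal A (2021) Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS* 34.
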